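# The Critical Inertia of Subgradient Projections in Dimension $d$ Is $1/3+d^{-2/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the process $x_{n+1}=T_\Phi(x_n+\theta(x_n-x_{n-1}))$, where $\theta\in[0,1)$ is constant and $T_\Phi$ is the unrelaxed subgradient projection associated with a consistent convex inequality $\Phi\leqslant0$ in $\mathbb R^d$. A theorem of Maingé gives convergence for $\theta<1/3$. For the class of mappings he considers, this bound cannot be raised even in the plane. We prove that for $T_\Phi$ it can be raised in every finite dimension: the process converges for $\theta\leqslant 1/3+c\,(d\log 2d)^{-2/3}$, with no smoothness or conditioning assumption on $\Phi$. Conversely, for all large $d$ we construct a polyhedral function on $\mathbb R^d$ for which the iterates grow geometrically at some $\theta\leqslant1/3+Cd^{-2/3}$. The constants $c,C>0$ are absolute, so the possible improvement is determined up to a factor of order $(\log 2d)^{2/3}$.

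**Mathematics Subject Classifications (2020)** 47H09 · 47J26 · 65K05 · 90C25.

**Key words** subgradient projection · Polyak step size · inertial method · quasi-nonexpansive mapping · self-contracted sequence.

## 1. Introduction

We work in $\mathbb R^d$ with its inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. Let $\Phi\colon\mathbb R^d\to\mathbb R$ be convex, assume that $S:=\{\Phi\leqslant0\}$ is nonempty, and let $\Phi'$ be any selection of $\partial\Phi$. The *subgradient projection* (Polyak [12]; see also [2]) is

$$T_\Phi x:=x-\frac{\Phi(x)}{|\Phi'(x)|^2}\Phi'(x)\quad\text{if }\Phi(x)>0,\qquad T_\Phi x:=x\quad\text{otherwise}.$$

Our subject is the iteration

$$x_{n+1}:=T_\Phi v_n,\qquad v_n:=x_n+\theta(x_n-x_{n-1}),\qquad n\geqslant1, \tag{1.1}$$

where $x_0,x_1\in\mathbb R^d$ and $\theta\in[0,1)$. When $\Phi$ is a maximum of finitely many affine functions, it covers the inertial form of projection onto the most violated linear inequality.

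Call $\theta$ *admissible in dimension $d$* if every sequence (1.1), for every such $\Phi$ and $\Phi'$, converges to a point of $S$. The *critical inertia* is

$$\Theta_d:=\sup\{t\in[0,1)\mid\text{every }\theta\in[0,t]\text{ is admissible in dimension }d\}.$$

Maingé [9] extended the inertial proximal method of Alvarez and Attouch [1] to classes $\mathcal F_\alpha$ of quasi-nonexpansive mappings, with subgradient projections as a main application. His Theorem 3.3, with $\alpha=1/2$, and Remark 4.2 show that every $\theta<1/3$ is admissible.

Within the class $\mathcal F_{1/2}$ the value $1/3$ cannot be increased. Indeed, if $\theta>1/3$ and $\omega>0$ is small, the equation $r^2-(1+\theta)r\cos\omega+\theta\cos2\omega=0$ has a root $r>1$. The unbounded planar spiral $x_n=(re^{i\omega})^n$ then satisfies $v_n-x_{n+1}\perp x_{n+1}$. It is therefore an inertial orbit of:

(1) the resolvent of a skew linear map;

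(2) cyclic projections onto $m$ lines through the origin, if $\omega=\pi/m$.

Neither example settles the question for (1.1), in which all the steps come from one convex function.

Later work includes the general framework of Combettes and Glaudin [4] and the parameter conditions of Maulén, Fierro and Peypouquet [11]. For $\mathcal F_{1/2}$ and constant inertia, the convergence condition of [11] is again $\theta<1/3$. Wang, Johansson and Zhang [14] combine Polyak's rule with momentum by changing the step length. Goujaud, Taylor and Dieuleveut [6] disprove convergence of heavy-ball methods with fixed step size by constructing cycles. We know of no earlier proof that $\Theta_d>1/3$ for all $d$, and of no estimate of its dependence on $d$.

We prove that, for absolute constants $c,C>0$ and all $d\geqslant1$,

$$\frac13+\frac{c}{(d\log 2d)^{2/3}}\ \leqslant\ \Theta_d\ \leqslant\ \frac13+\frac{C}{d^{2/3}}. \tag{1.2}$$

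Slightly above $1/3$, the usual Lyapunov function can increase only where the orbit is almost straight, and there convexity forces $\Phi$ to decrease geometrically. A volume argument (Section 2) limits the total contribution of such stretches in $\mathbb R^d$. This gives the lower bound in (1.2) (Section 3). The upper bound comes from an orbit that gains a little in each new coordinate and then returns to twice its initial state (Section 4).

## 2. Preliminaries

In Sections 2 and 3, $(x_n)$ satisfies (1.1) with $\theta\in[1/3,3/8]$. The letters $c,C$ denote positive absolute constants that may change from line to line. Replacing $\Phi$ by $\max\{\Phi,0\}$ leaves $T_\Phi$ unchanged, so we assume $\Phi\geqslant0$. Put

$$\varepsilon:=3\theta-1,\qquad u_n:=x_n-x_{n-1},\qquad w_n:=u_{n+1}-u_n,\qquad s_n:=v_n-x_{n+1},\qquad \phi_n:=\Phi(v_n),$$

and $\delta_n:=|w_{n-1}|+|w_n|$ for $n\geqslant2$. Let $h_n:=\phi_n/|\Phi'(v_n)|^2$ if $\phi_n>0$, and $h_n:=0$ otherwise. Then

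$$s_n=\theta u_n-u_{n+1}=-(1-\theta)u_n-w_n,\qquad h_n\phi_n=|s_n|^2, \tag{2.1}$$

and the subgradient inequality at $v_n$ gives

$$\langle s_n,x_{n+1}-y\rangle+h_n\Phi(y)\geqslant0\qquad\text{for all }y\in\mathbb R^d. \tag{2.2}$$

The first lemma is a standard computation (compare [1, 9] and [11, Lemma 2]). We shall apply it with points of the orbit as reference points, as is done for the subgradient method in [15].

LEMMA 2.1. *Set $E_n(y):=|x_n-y|^2-\theta|x_{n-1}-y|^2+(1-\theta)|u_n|^2$. For all $y\in\mathbb R^d$ and $n\geqslant1$,*

$$E_{n+1}(y)+2\langle s_n,x_{n+1}-y\rangle=E_n(y)+\varepsilon|u_n|^2-\theta|w_n|^2, \tag{2.3}$$

$$c\,(|x_n-y|^2+|u_n|^2)\leqslant E_n(y)\leqslant C(|x_n-y|^2+|u_n|^2). \tag{2.4}$$

*Proof.* To obtain (2.3), substitute

$$\begin{aligned}|v_n-y|^2&=(1+\theta)|x_n-y|^2-\theta|x_{n-1}-y|^2+\theta(1+\theta)|u_n|^2,\\ |s_n|^2&=(1-\theta)|u_{n+1}|^2-\theta(1-\theta)|u_n|^2+\theta|w_n|^2\end{aligned}$$

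into $|v_n-y|^2=|x_{n+1}-y|^2+2\langle s_n,x_{n+1}-y\rangle+|s_n|^2$. Next,

$$E_n(y)=(1-\theta)|x_n-y|^2+2\theta\langle x_n-y,u_n\rangle+(1-2\theta)|u_n|^2.$$

This quadratic form has positive diagonal entries and determinant $1-3\theta+\theta^2\geqslant1/64$, which proves (2.4). □

LEMMA 2.2. *There is an absolute constant $C_0$ for which the following hold:*

(1) *If $n\geqslant2$ and $\phi_{n-1}\leqslant\frac43\phi_n$, then $|u_n|\leqslant C_0\delta_n$.*

(2) *If $1\leqslant m\leqslant t$ and $\phi_n>0$ for $m\leqslant n\leqslant t$, then*

$$\sum_{n=m}^{t-1}h_n\leqslant2h_t+C_0\sum_{n=m}^{t-1}\frac{\delta_{n+1}^2}{\phi_n}.$$

*Proof.* Let $n\geqslant2$. In addition to (2.1), we have

$$s_{n-1}=-(1-\theta)u_n-\theta w_{n-1},\qquad v_{n-1}-x_{n+1}=-(2-\theta)u_n-\theta w_{n-1}-w_n.$$

Hence (2.2) with $y=v_{n-1}$ gives

$$h_n\phi_{n-1}\geqslant2(1-\theta)^2|u_n|^2-3|u_n|\delta_n-\delta_n^2.$$

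Both $|s_{n-1}|$ and $|s_n|$ are at most $(1-\theta)|u_n|+\delta_n$. By Young's inequality,

$$h_n\phi_{n-1}\geqslant\tfrac32\max\{|s_{n-1}|^2,|s_n|^2\}-C\delta_n^2. \tag{2.5}$$

In case (1), the left-hand side is at most $\frac43|s_n|^2$. Thus $|s_n|\leqslant C\delta_n$, and (2.1) gives the claim.

In case (2), divide (2.5), written at the index $n+1$, by $\phi_n$. This yields $\frac32h_n\leqslant h_{n+1}+C\delta_{n+1}^2/\phi_n$, which we sum over $m\leqslant n<t$. □

The dimension enters our estimates only through the next lemma. It is related to the eluder-dimension estimates of [8, 13], which contain logarithms of the number of points or of a precision. Here we need a bound free of both. The comparison of a weighted volume with that of a homothetic copy is a familiar device; see for instance Blum and Kalai [3].

LEMMA 2.3. *Let $y_1,\dots,y_J\in\mathbb R^d$, let $f_1,\dots,f_J$ be affine functions, and let $B>0$. Assume that*

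$$|f_j(y_k)|\leqslant B\ \ \text{for all }j,k,\qquad f_j(y_k)\geqslant0\ \ \text{for }j<k,\qquad\sum_{j<k}f_j(y_k)\leqslant B\ \ \text{for all }k.$$

*Then $-\sum_jf_j(y_j)\leqslant CB\,d\log 2d$.*

*Proof.* The hypotheses pass to subfamilies. We may therefore assume that $B=1$ and $a_j:=-f_j(y_j)\in(0,1]$. Put $A:=\sum_ja_j$. For $\Lambda\in\{1,2,4,\dots\}$, let $A_\Lambda$ be the sum of those $a_j$ with $e^{1-2\Lambda}<a_j\leqslant e^{1-\Lambda}$. We claim that

$$A_\Lambda\,\Lambda(1+\Lambda/d)\leqslant Cd\,(\Lambda+\log(1+A)). \tag{2.6}$$

Keep only the indices contributing to $A_\Lambda$, and relabel them $1,\dots,m$ in their original order. Then $m\leqslant Ae^{2\Lambda}$ and

$$a_j\Lambda(1+\Lambda/d)\leqslant Ce^{-\Lambda/2}. \tag{2.7}$$

In particular, (2.6) holds if $m\leqslant1$.

Let $m\geqslant2$ and $P:=\operatorname{conv}\{y_1,\dots,y_m\}$. Since $y_1\neq y_2$, the affine hull of $P$ has dimension between $1$ and $d$. Volumes are taken in this hull. With $\sigma:=e^{-2\Lambda}/m$, set

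$$P_j:=(1-\sigma)\operatorname{conv}\{y_j,\dots,y_m\}+\sigma P,\qquad g_j:=f_j+\sigma,\qquad G_j:=\sum_{i<j}g_i,\qquad Z_j:=\int_{P_j}e^{-dG_j}.$$

The convex sets $P_j$ decrease, $P_1=P$, and $y_j\in P_j$. The hypotheses give

$$g_j(y_j)\leqslant-a_j/2,\qquad g_i\geqslant0\ \text{ on }P_j\ \text{ for }i<j,\qquad 0\leqslant G_j\leqslant1+2m\sigma\leqslant2\ \text{ on }P_j.$$

As $P_m$ is a translate of $\sigma P$, we have $Z_m\geqslant\sigma^de^{-2d}Z_1$. Consequently,

$$\sum_{j<m}\Big(1-\frac{Z_{j+1}}{Z_j}\Big)\leqslant\log\frac{Z_1}{Z_m}\leqslant Cd\,(\Lambda+\log(1+A)). \tag{2.8}$$

Fix $j<m$, and let $\pi$ be the probability measure on $P_j$ with density $e^{-dG_j}/Z_j$. Put

$$r:=e^{-\Lambda/(6d)},\qquad\beta:=\tfrac12a_j(r^{-1}-1),\qquad U:=\{y\in P_j\mid g_j(y)<\beta\}.$$

The homothety $y\mapsto ry+(1-r)y_j$ maps $U$ into $P_j\cap\{g_j<0\}$. It multiplies volumes by at least $r^d$ and increases $G_j$ by at most $2(1-r)\leqslant2\log(1/r)$. Therefore

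$$\pi(g_j<0)\geqslant r^{3d}\pi(U)=e^{-\Lambda/2}\pi(U).$$

Since $P_{j+1}\subset P_j\cap\{g_j\geqslant0\}$, it follows that

$$1-\frac{Z_{j+1}}{Z_j}\geqslant\pi(g_j<0)+(1-e^{-d\beta})(1-\pi(U))\geqslant\min\{e^{-\Lambda/2},\,1-e^{-d\beta}\}.$$

The inequality $e^x-1\geqslant x+x^2/2$ for $x\geqslant0$ gives $d\beta\geqslant a_j\Lambda(1+\Lambda/d)/144$. By (2.7), the last minimum is thus at least $c\,a_j\Lambda(1+\Lambda/d)$. Now (2.6) follows from (2.8), together with (2.7) for $j=m$.

Finally, divide (2.6) by $\Lambda(1+\Lambda/d)$ and sum over $\Lambda=1,2,4,\dots$. We obtain

$$A\leqslant Cd\log2d+Cd\log(1+A).$$

Since $\log(1+A)\leqslant(1+A)/(2Cd)+\log(2Cd)$, the lemma follows. □

REMARK 2.1. Suppose that $(y_j)$ is self-contracted, that is, $|y_{j+1}-y_k|\leqslant|y_j-y_k|$ for $j<k$. Taking $f_j(y)=|y_j-y|^2-|y_{j+1}-y|^2$ gives

$$\sum_j|y_{j+1}-y_j|^2\leqslant C\,d\log(2d)\,(\operatorname{diam}\{y_j\})^2.$$

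An orthonormal basis shows that a factor of order $d$ is needed. The estimates in [5, 10] for the *length* of self-contracted curves have constants at least exponential in $d$, which would be too large for (1.2).

## 3. Convergence of the Method Beyond One Third

For integers $1\leqslant a\leqslant b$, put

$$Q(a,b):=\sum_{n=a}^{b-1}|u_n|^2,\qquad D(a,b):=\sum_{n=a}^{b-1}|w_n|^2,\qquad\rho(a,b):=\operatorname{diam}\{x_{a-1},\dots,x_b\}.$$

The following lemma controls the positive term $\varepsilon|u_n|^2$ in (2.3). The values $\phi_n$ need not be monotone, so we shall sort the straight parts of the orbit into groups along which they decrease.

LEMMA 3.1. *There are absolute constants $c_1\in(0,1/8]$ and $C_1\geqslant2$ with the following property. If $K:=C_1(d\log2d)^{2/3}$ and $0\leqslant\varepsilon\leqslant c_1/K$, then*

$$Q(a,b)\leqslant K\big(D(a,b)+\rho(a,b)^2\big)\qquad\text{for all }1\leqslant a\leqslant b.$$

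*Proof.* Set $V:=d\log2d$ and $\ell:=\ell_0\lceil V^{1/3}\rceil$, where $\ell_0$ is a large absolute integer. The constants $c,C$ below do not depend on $c_1,\ell_0,C_1$. We choose $c_1$ and $\ell_0$ first, and $C_1$ last.

We argue by induction on $b-a$, the case $a=b$ being trivial. Write $Q,D,\rho$ for the quantities attached to $(a,b)$. The induction hypothesis and $c_1\leqslant\theta$ give

$$\varepsilon Q(m,k)-\theta D(m,k)\leqslant c_1\rho(m,k)^2\qquad\text{for }a\leqslant m\leqslant k<b. \tag{3.1}$$

The induction step has three parts.

(1) *Reduction to straight indices.* Fix a small absolute constant $\eta>0$. Call $t$ *straight* if

$$a+\ell<t<b-2\ell\qquad\text{and}\qquad\sum_{n=t-\ell-1}^{t+2\ell}|w_n|<\eta|u_t|.$$

For a straight $t$ and $t-\ell\leqslant n\leqslant t+2\ell$, we have

$$|u_n-u_t|\leqslant\eta|u_t|,\qquad\delta_n\leqslant\eta|u_t|,\qquad|s_n+(1-\theta)u_t|\leqslant2\eta|u_t|. \tag{3.2}$$

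If $\eta$ is small enough, then $|u_n|>C_0\delta_n$. By (3.2) and Lemma 2.2(1), for the same $n$,

$$0<|s_n|\leqslant|u_t|,\qquad0<\phi_n\leqslant\tfrac34\phi_{n-1}. \tag{3.3}$$

At most $3\ell+1$ indices of $[a,b-1]$ fail the first condition of straightness, and each contributes at most $\rho^2$ to $Q$. By the Cauchy–Schwarz inequality, the other non-straight indices contribute at most $C\ell^2D$ in total.

Split the straight indices into residue classes modulo $3\ell$. We shall prove that each class $\mathcal I$ satisfies

$$\ell^2\sum_{t\in\mathcal I}|u_t|^2\leqslant CV(D+\rho^2). \tag{3.4}$$

This implies $Q\leqslant C(\ell^2+V/\ell)(D+\rho^2)\leqslant C\ell_0^2V^{2/3}(D+\rho^2)$, which closes the induction for a large enough $C_1$.

(2) *Estimates above a level.* For $t\in\mathcal I$, let $m=m(t)$ be the least index in $[a,t]$ such that $\phi_n\geqslant\phi_t$ for all $n\in[m,t]$. By (3.3), $m\leqslant t-\ell$. Define

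$$\rho_t:=\rho(m,t),\qquad W_t:=\phi_t\sum_{n=m}^{t-1}\frac{\delta_{n+1}^2}{\phi_n},\qquad X_m:=\begin{cases}\delta_m^2&\text{if }m>a,\\ \rho^2&\text{if }m=a.\end{cases}$$

Fix $n$ and consider the indices $t\in\mathcal I$ with $m(t)\leqslant n<t$. Each satisfies $\phi_t\leqslant\phi_n$. If $t<t'$ are two of them, then $t+1\in[m(t'),t']$, so that $\phi_{t'}\leqslant\phi_{t+1}\leqslant\frac34\phi_t$. The ratios $\phi_t/\phi_n$ therefore add up to at most $4$. Hence

$$\sum_{t\in\mathcal I}W_t+\sum_{m\in m(\mathcal I)}X_m\leqslant CD+\rho^2. \tag{3.5}$$

Now fix $t\in\mathcal I$ and $m=m(t)$. From (3.2),

$$\ell|u_t|\leqslant2|x_t-x_{t-\ell}|\leqslant2\rho_t. \tag{3.6}$$

Lemma 2.2(2) then gives

$$\phi_t\sum_{n=m}^{t-1}h_n\leqslant2|s_t|^2+C_0W_t\leqslant8\ell^{-2}\rho_t^2+C_0W_t.$$

Let $\Phi(y)\leqslant\phi_t$ and $m\leqslant k\leqslant t$. Summing (2.3) and using (3.1), we get

$$E_k(y)+2\sum_{n=m}^{k-1}\big[\langle s_n,x_{n+1}-y\rangle+h_n\phi_t\big]\leqslant E_m(y)+(c_1+16\ell^{-2})\rho_t^2+CW_t. \tag{3.7}$$

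Each bracket is nonnegative by (2.2). We claim that

$$\rho_t^2\leqslant C(X_m+W_t). \tag{3.8}$$

This is clear if $m=a$. If $m>a$, then $\phi_{m-1}<\phi_t\leqslant\phi_m$, so we may take $y=v_{m-1}$ in (3.7). Lemma 2.2(1) gives $|u_m|\leqslant C_0\delta_m$, and therefore

$$E_m(y)\leqslant C(|s_{m-1}|^2+|u_m|^2)\leqslant C\delta_m^2.$$

By (2.4), $\rho_t^2\leqslant C\max_{m\leqslant k\leqslant t}E_k(y)$. For $c_1$ small and $\ell_0$ large, the term in $\rho_t^2$ on the right of (3.7) can be absorbed, and (3.8) follows.

Next take $y=v_t$ and $k=t$ in (3.7). Since $E_m(v_t)\leqslant C\rho_t^2$, we obtain

$$\sum_{n=m}^{t-1}\big[\langle s_n,x_{n+1}-v_t\rangle+h_n\phi_t\big]\leqslant C(X_m+W_t). \tag{3.9}$$

(3) *Application of Lemma 2.3.* Fix $m\in m(\mathcal I)$, and let $t_1<\dots<t_J$ be the indices of $\mathcal I$ with $m(t_j)=m$. Put

$$Y:=X_m+\sum_jW_{t_j},\qquad\Sigma:=\sum_j|u_{t_j}|^2,\qquad y_j:=v_{t_j},$$

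$$f_j(y):=\sum_{n=t_j}^{t_j+\ell-1}\big[\langle s_n,x_{n+1}-y\rangle+h_n\phi_{t_j+2\ell}\big].$$

By (2.1) and (3.3),

$$\sum_{n=t_j}^{t_j+\ell-1}h_n\phi_{t_j+2\ell}\leqslant4(3/4)^\ell|u_{t_j}|^2. \tag{3.10}$$

If $j<k$, then $t_j+2\ell\in[m,t_k]$. Hence $\Phi(y_k)\leqslant\phi_{t_j+2\ell}$, and $f_j(y_k)\geqslant0$ by (2.2). The intervals $[t_j,t_j+\ell-1]$ with $j<k$ are disjoint and lie in $[m,t_k-1]$. Since the brackets in (3.9) are nonnegative, (3.9) and (3.10) give

$$\sum_{j<k}f_j(y_k)\leqslant CY+4(3/4)^\ell\,\Sigma.$$

Let $t=t_j$ and $1\leqslant i\leqslant\ell$. By (3.2), the vector $x_{t+i}-v_t$ differs from $(i-\theta)u_t$ by at most $i\eta|u_t|$. For small $\eta$, the number $\langle s_{t+i-1},x_{t+i}-v_t\rangle$ thus lies between $-2i|u_t|^2$ and $-\frac14i|u_t|^2$. With (3.10) and $\ell_0$ large, this yields

$$c\,\ell^2|u_{t_j}|^2\leqslant-f_j(y_j)\leqslant C\ell^2|u_{t_j}|^2.$$

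Finally, $|y_k-y_j|\leqslant2\rho_{t_J}$ for all $j,k$. By (3.3), (3.6) and (3.8),

$$|f_j(y_k)|\leqslant|f_j(y_j)|+\ell|u_{t_j}|\,|y_k-y_j|\leqslant C\rho_{t_J}^2\leqslant CY.$$

Lemma 2.3 now gives $\ell^2\Sigma\leqslant CV\big(Y+(3/4)^\ell\Sigma\big)$. Since $V\leqslant\ell^3$ and $\ell\geqslant\ell_0$, the last term can be absorbed when $\ell_0$ is large. Thus $\ell^2\Sigma\leqslant CVY$. Summing over $m$ and using (3.5) proves (3.4). □

THEOREM 3.2. *There are absolute constants $c,C>0$ such that the following holds. Let $\Phi\colon\mathbb R^d\to\mathbb R$ be convex with $S\neq\emptyset$, and let $(x_n)$ satisfy (1.1) with*

$$\frac13\leqslant\theta\leqslant\frac13+\frac{c}{(d\log2d)^{2/3}}.$$

*Then*

$$\sum_{n\geqslant1}|x_n-x_{n-1}|^2\leqslant C(d\log2d)^{2/3}\big(\operatorname{dist}(x_1,S)^2+|x_1-x_0|^2\big), \tag{3.11}$$

*and $(x_n)$ converges to a point of $S$.*

*Proof.* Let $q$ be the projection of $x_1$ onto $S$, and put $M_n:=\max_{k\leqslant n}E_k(q)$. By (2.2), (2.3) and Lemma 3.1,

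$$E_n(q)+\theta D(1,n)\leqslant E_1(q)+\varepsilon K\big(D(1,n)+\rho(1,n)^2\big).$$

Moreover $\rho(1,n)^2\leqslant CM_n$ by (2.4). Choosing the constant in the bound on $\theta$ small enough, we get

$$E_n(q)+\tfrac16D(1,n)\leqslant E_1(q)+\tfrac12M_n\qquad\text{for all }n\geqslant1.$$

Hence $M_n\leqslant2E_1(q)$ and $D(1,n)\leqslant12E_1(q)$. Another application of Lemma 3.1 gives (3.11).

In particular, $(x_n)$ and $(v_n)$ are bounded, $u_n\to0$ and $s_n\to0$. The subgradients of $\Phi$ are bounded on bounded sets, so $\phi_n=|\Phi'(v_n)|\,|s_n|\to0$. Any cluster point $\bar x$ of $(x_n)$ therefore lies in $S$. From $E_{n+1}(\bar x)\leqslant E_n(\bar x)+\varepsilon|u_n|^2$ and (3.11), the sequence $(E_n(\bar x))$ converges. It tends to zero along a subsequence, so $x_n\to\bar x$ by (2.4). □

## 4. Divergence for Systems of Linear Inequalities

In this section $\theta\in(1/3,1)$ and $\varepsilon=3\theta-1$. Constants, including those in $O(\cdot)$, may depend on $\bar\theta:=\max\{\theta,1/2\}$ only. They are thus absolute for $\theta\leqslant1/2$. We construct an orbit first and then fit a function to it by the following elementary lemma.

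LEMMA 4.1. *Let $(v_j,s_j)$, $0\leqslant j\leqslant p$, be pairs of vectors in $\mathbb R^d$ such that*

$$\langle s_j,v_j\rangle=|s_j|^2>0\quad\text{for all }j,\qquad\langle s_j,v_k\rangle\leqslant0\quad\text{for }j<k.$$

*Then there is a function $\Phi$, a maximum of finitely many linear forms and positive outside the origin, which is differentiable at $tv_j$ and satisfies $T_\Phi(tv_j)=t(v_j-s_j)$ for all $j$ and all $t>0$.*

*Proof.* Choose $\lambda_0,\dots,\lambda_p>0$ successively so that $\lambda_k\langle s_k,v_j\rangle<\lambda_j|s_j|^2$ for $j<k$. For $j>k$ this inequality holds by hypothesis. Choose $\sigma>0$ with $\sigma\|v_j\|_\infty<\lambda_j|s_j|^2$ for all $j$, and set

$$\Phi(x):=\max\Big\{\sigma\|x\|_\infty,\ \max_j\lambda_j\langle s_j,x\rangle\Big\}.$$

Near $tv_j$, this function equals $\lambda_j\langle s_j,\cdot\rangle$. The formula for $T_\Phi(tv_j)$ follows. □

The main part of the orbit turns slowly towards one new coordinate after another, an idea familiar from Hundal's example [7]. It slows down before each change of direction, and this lets the inertia increase its norm.

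LEMMA 4.2. *There is a sequence $(\xi_n)_{n\geqslant0}$ in a Hilbert space, with $\xi_1=\xi_0$ and $|\xi_0|=1$, such that the vectors $\hat v_n:=\xi_n+\theta(\xi_n-\xi_{n-1})$ and $\hat s_n:=\hat v_n-\xi_{n+1}$, $n\geqslant1$, satisfy:*

(1) *$\hat s_n\neq0$ and $\langle\hat s_n,\xi_{n+1}\rangle=0$.*

(2) *$\langle\hat s_n,\xi_j\rangle\leqslant0$ and $\langle\hat s_n,\hat v_j\rangle\leqslant0$ for $j>n$.*

(3) *$\langle\hat v_n,\xi_j\rangle\geqslant0$ for $j\geqslant n$.*

(4) *For every $A\geqslant2$ there is an $L$ with $|\xi_L|\geqslant A$ and $\dim\operatorname{span}\{\xi_0,\dots,\xi_L\}\leqslant C\varepsilon^{-3/2}\log A$.*

*Proof.* Let $\nu:=2/(1-\bar\theta)$ and $N:=\lceil C_2\varepsilon^{-1/2}\rceil$, where $C_2$ is a large constant. The $O(\cdot)$ estimates below are uniform in $C_2$. Put $\omega_0:=0$, and let $(\omega_n)_{n\geqslant1}$ be $N$-periodic with

$$\omega_n:=\frac{\nu+\min\{n,N+1-n\}}{N^2},\qquad1\leqslant n\leqslant N.$$

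Then $\omega_n=O(N^{-1})$, $\omega_n-\omega_{n-1}=O(N^{-2})$ and $\omega_{n-1}\leqslant(1+1/\nu)\omega_n$. For large $N$ we also have $\sum_{n=1}^N\omega_n\leqslant1$ and $\sum_{n=1}^N\omega_n^2\geqslant c/N$.

Let $(e_k)_{k\geqslant0}$ be orthonormal, and call $n_k:=kN+1$ a *corner*. Define unit vectors by $z_0=z_1:=e_0$ and

$$z_n:=(\cos\varphi)\,z_{n_k}+(\sin\varphi)\,e_{k+1},\qquad\varphi=\omega_{n_k}+\dots+\omega_{n-1},\qquad n_k<n\leqslant n_{k+1}.$$

Then $\langle z_n,z_{n+1}\rangle=\cos\omega_n$. The product $\langle z_{n-1},z_{n+1}\rangle$ equals $\cos(\omega_{n-1}+\omega_n)$ unless $n$ is a corner. At a corner it equals $\cos\omega_{n-1}\cos\omega_n$, and both angles are $O(N^{-2})$. In every case,

$$\langle z_{n-1},z_{n+1}\rangle=1-\omega_{n-1}^2-\omega_n^2+O(N^{-4}).$$

Set $\xi_n:=r_nz_n$, where $r_0=r_1:=1$ and $r_{n+1}:=\langle\hat v_n,z_{n+1}\rangle$. Then $\hat s_n\perp z_{n+1}$, which is the orthogonality in (1).

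*Proof of* (4). Write $r_{n+1}=(1+\mu_n)r_n$, so that $\mu_0=0$ and

$$1+\mu_n=(1+\theta)\cos\omega_n-\frac{\theta\langle z_{n-1},z_{n+1}\rangle}{1+\mu_{n-1}}.$$

As long as $|\mu_{n-1}|\leqslant1/2$, this gives $|\mu_n|\leqslant\bar\theta|\mu_{n-1}|+O(\mu_{n-1}^2+N^{-2})$. For large $N$, induction shows that $r_n>0$ and $\mu_n=O(N^{-2})$ for all $n$. Expanding further,

$$\mu_n-\theta\mu_{n-1}=\theta(\omega_{n-1}^2+\omega_n^2)-\frac{1+\theta}{2}\omega_n^2+O(N^{-4}).$$

Summing over $1\leqslant n\leqslant kN$, we obtain

$$(1-\theta)\log r_{n_k}=\frac{\varepsilon k}{2}\sum_{n=1}^N\omega_n^2+O(kN^{-3}+N^{-2}).$$

Since $\varepsilon N^2\geqslant C_2^2$, a large enough $C_2$ gives $\log r_{n_k}\geqslant c\,\varepsilon^{3/2}k-1$. The vectors $\xi_0,\dots,\xi_{n_k}$ lie in $\operatorname{span}\{e_0,\dots,e_k\}$, and (4) follows.

*Proof of* (2) *and of $\hat s_n\neq0$.* Fix $n$ with $n_k\leqslant n<n_{k+1}$, and put $\Pi:=\operatorname{span}\{z_{n_k},e_{k+1}\}$. Let $\tau\in\Pi$ be the unit tangent at $z_{n+1}$ to the arc from $z_{n_k}$ to $z_{n_{k+1}}$, pointing forward. The projection of $\hat s_n$ onto $\Pi$ is $\langle\hat v_n,\tau\rangle\tau$, and

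$$\begin{aligned}\langle\hat v_n,\tau\rangle&\leqslant-(1+\theta)r_n\sin\omega_n+\theta r_{n-1}\sin(\omega_{n-1}+\omega_n)\\&=-r_n\big(\omega_n-\theta\omega_{n-1}+O(N^{-2}\omega_n)\big)<0.\end{aligned}$$

The first line is an equality except at a corner, where the last sine is replaced by $\cos\omega_{n-1}\sin\omega_n$. The final inequality uses $\theta(1+1/\nu)\leqslant(1+\bar\theta)/2$. In particular $\hat s_n\neq0$.

The vector $\hat s_n$ lies in $\operatorname{span}\{e_0,\dots,e_{k+1}\}$, while $\xi_j\in\Pi+\operatorname{span}\{e_i\mid i>k+1\}$ for $j\geqslant n$. For these $j$ we thus have

$$\langle\hat s_n,\xi_j\rangle=\langle\hat v_n,\tau\rangle\,p_j,\qquad p_j:=\langle\tau,\xi_j\rangle.$$

Here $p_n<0=p_{n+1}$. The number $\langle\tau,z_j\rangle$ is nondecreasing for $n+1\leqslant j\leqslant n_{k+1}$. At each later step it is multiplied by a factor $\cos(\varphi+\omega_j)/\cos\varphi=1-O(N^{-1})$, where $0\leqslant\varphi\leqslant1$. Hence $p_j\geqslant\frac12p_{j-1}\geqslant0$ for $j\geqslant n+2$. Both $p_j$ and $(1+\theta)p_j-\theta p_{j-1}$ are therefore nonnegative for $j>n$, which proves (2).

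*Proof of* (3). We have $\xi_{n+1}-\xi_n=\theta(\xi_n-\xi_{n-1})-\hat s_n$ and $\xi_1=\xi_0$. By (2) and induction, $\langle\xi_n-\xi_{n-1},\xi_j\rangle\geqslant0$ for $1\leqslant n\leqslant j$. Also $\langle\xi_n,\xi_j\rangle\geqslant0$, because all coordinates are nonnegative. This proves (3). □

THEOREM 4.3. *For every $\theta\in(1/3,1)$ there exist a dimension $d$, a function $\Phi$ on $\mathbb R^d$ which is a maximum of finitely many linear forms with $S=\{0\}$, an integer $p\geqslant1$, and a sequence satisfying (1.1) for every selection $\Phi'$, such that*

$$x_n\neq0\quad\text{and}\quad x_{n+p}=2x_n\qquad\text{for all }n\geqslant0.$$

*In particular, $|x_n|$ and $\Phi(x_n)$ tend to infinity geometrically. If $\theta\leqslant1/2$, one can take $d\leqslant C(3\theta-1)^{-3/2}$ with an absolute constant $C$.*

*Proof.* Let $R$ be a large constant, and let $L$ be the first index in Lemma 4.2 with $|\xi_L|\geqslant R^3$. Rescale the sequence so that

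$$|\xi_L|=R,\qquad|\xi_n|\leqslant R\ \ (n\leqslant L),\qquad|\xi_0|\leqslant R^{-2}.$$

Note that $\langle\hat v_L,\xi_L\rangle\geqslant R^2$. Adjoin to $X:=\operatorname{span}\{\xi_0,\dots,\xi_L\}$ three orthonormal vectors $a,b,e$ orthogonal to $X$. The resulting space has dimension at most $C\varepsilon^{-3/2}\log R$. The $O(\cdot)$ estimates below are uniform in $R$.

(1) *The orbit.* Let $t_0:=-1$, $t_1:=0$ and $t_{n+1}:=t_n+\theta(t_n-t_{n-1})$. Then $\theta\leqslant t_n\leqslant1/(1-\theta)$ for $n\geqslant2$. Define

$$x_n:=\xi_n+b+t_n(b-a)\quad(0\leqslant n\leqslant L),\qquad x_{L+1}:=\tfrac12\xi_L+\alpha a+\beta b+\gamma e,$$

with $\alpha,\beta,\gamma$ to be chosen. Extend the sequence to all integers by $x_{n+L+2}=2x_n$, and put $v_n:=x_n+\theta(x_n-x_{n-1})$ and $s_n:=v_n-x_{n+1}$. We have $x_0=\xi_0+a$, $x_1=\xi_0+b$, and

$$v_n=\hat v_n+b+t_{n+1}(b-a)\quad(1\leqslant n\leqslant L),\qquad s_n=\hat s_n\quad(1\leqslant n<L),$$

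$$s_0=\theta\xi_0-\frac\theta4\xi_L+\Big(1+\theta-\frac{\theta\alpha}2\Big)a-\Big(1+\frac{\theta\beta}2\Big)b-\frac{\theta\gamma}2e.$$

The component of $v_{L+1}$ in $X$ is $\frac{1-\theta}2\xi_L$.

(2) *Orthogonality.* We arrange that $\langle s_n,x_{n+1}\rangle=0$ for $0\leqslant n\leqslant L+1$. For $1\leqslant n<L$ this is Lemma 4.2(1). The conditions for $n=L+1$ and $n=0$ read

$$(1+\theta)\alpha+\theta t_L=2+O(R^{-1}),\qquad1+\theta\beta/2=O(R^{-1}),$$

where the error terms do not involve $\alpha,\beta,\gamma$. They determine $\alpha,\beta=O(1)$, with $\alpha\leqslant2$ for large $R$. The condition for $n=L$ then reads

$$\gamma^2=\tfrac12\langle\hat v_L,\xi_L\rangle-\tfrac14R^2+O(1).$$

Its right-hand side does not involve $\gamma$ and is at least $R^2/4-O(1)$, so it determines some $\gamma>0$. The vectors $s_0,s_L,s_{L+1}$ have nonzero components along $e$. Thus $\langle s_n,v_n\rangle=|s_n|^2>0$ for $0\leqslant n\leqslant L+1$.

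(3) *Signs.* We check that $\langle s_j,v_k\rangle\leqslant0$ for $0\leqslant j<k\leqslant L+1$. For $1\leqslant j<L$ this follows from Lemma 4.2(2). For $j=L$,

$$\langle s_L,v_{L+1}\rangle=-\theta\langle v_L-x_{L+1},x_L\rangle\leqslant-\theta R^2/2+O(1)<0.$$

For $j=0$ and $1\leqslant k\leqslant L$, Lemma 4.2(3) and $\alpha\leqslant2$ give

$$\langle s_0,v_k\rangle\leqslant-t_{k+1}+O(R^{-1})\leqslant-\theta+O(R^{-1})<0.$$

Finally, $\langle s_0,v_{L+1}\rangle\leqslant-\frac12\theta(1+\theta)\gamma^2+O(1)<0$. All these inequalities hold once $R$ exceeds a constant depending only on $\bar\theta$.

Apply Lemma 4.1 to the pairs $(v_j,s_j)$, $0\leqslant j\leqslant L+1$. Every pair $(v_n,s_n)$ is a positive multiple of one of them, so $x_{n+1}=T_\Phi v_n$ for all $n$. None of $x_0,\dots,x_{L+1}$ vanishes, and the theorem holds with $p=L+2$. □

COROLLARY 4.4. *The critical inertia satisfies (1.2) for every $d\geqslant1$. In particular, $\Theta_d>1/3$ for all $d$, and $\Theta_d=1/3+d^{-2/3+o(1)}$ as $d\to\infty$.*

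*Proof.* Every $\theta<1/3$ is admissible by [9, Theorem 3.3 and Remark 4.2], so Theorem 3.2 gives the lower bound.

An example from Theorem 4.3 extends to any larger space through $(x,x')\mapsto\max\{\Phi(x),|x'|\}$. For large $d$, apply that theorem with $3\theta-1=(C/d)^{2/3}\leqslant1/2$. This $\theta$ is not admissible in dimension $d$, which gives the upper bound. The finitely many remaining dimensions are covered by enlarging $C$, since $\Theta_d\leqslant1$. □

REMARK 4.1. Divergence also occurs from rest. Adjoin one more unit vector $e^*$ orthogonal to the space above, and extend $\Phi$ so that it does not depend on the new coordinate. Put $y:=Me^*+\alpha'a+\beta'b$ and $y':=(1+\theta)x_0-\theta y$. Choose $\alpha',\beta'$, independently of $M$, so that $y-x_0\perp x_0$ and $y'-x_1\perp x_1$.

Include the forms $\lambda\langle y-x_0,\cdot\rangle$ and $\lambda\langle y'-x_1,\cdot\rangle$ in the maximum defining $\Phi$. For small $\lambda>0$ they are inactive at every $v_n$, whatever $M$ is. For large $M$ they are the only active forms at $y$ and $y'$, respectively. Including also a small multiple of $\|\cdot\|_\infty$ ensures $S=\{0\}$. The process started at $(y,y)$ then continues with $x_0,x_1,x_2,\dots$.

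REMARK 4.2. The extension used in Corollary 4.4 also works in any infinite-dimensional Hilbert space. There, the constant $1/3$ in [9] cannot be increased even for the subgradient projection of a single Lipschitz convex function. In finite dimension, the logarithm in (1.2) comes only from Lemma 2.3. We do not know whether it can be removed.
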